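# Maximum Selection in Rounds without the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Falahatgar, Orlitsky, Pichapati and Suresh solved $(\epsilon,\delta)$-PAC maximum selection with a parallelizable knockout tournament using $O(\frac n{\epsilon^2}\log\frac1\delta)$ comparisons. They asked whether its guarantees hold without the stochastic triangle inequality. We show that they do not, and that no other algorithm can keep both its sample complexity and its parallelism.

Assume only strong stochastic transitivity, and let each element be compared at most once per round. For $\delta\ge\frac1n$ the optimal number of rounds is $\Theta\big(\frac1{\epsilon^2}(\log n+\frac1\delta)\big)$, and we also determine it for all smaller $\delta$. With a larger budget of $R$ rounds, the optimal number of comparisons is $\Theta\big(\frac n{\epsilon^2}(\log\frac1\delta+\frac1\delta e^{-\Theta(\epsilon^2R/n)})\big)$. Hence for small $\delta$, every sample-optimal algorithm is sequential up to a constant factor.

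## 1 Introduction

### 1.1 Background

A knockout tournament plays few games, and it plays most of them simultaneously. The second property matters whenever the compared objects cannot be copied, as with teams, job candidates or physical samples.

Falahatgar, Orlitsky, Pichapati and Suresh [1] proved that a knockout with suitably long matches finds a near-best element with the optimal number of noisy comparisons. Their proof assumes strong stochastic transitivity and a triangle inequality. Their experiments suggested that the second assumption is unnecessary, and they left its removal open.

A different algorithm soon achieved the same number of comparisons under transitivity alone [2]. That algorithm compares single elements with all the others, so it cannot be run as a short tournament. We prove that this is unavoidable, and we determine the cost of a short tournament.

### 1.2 Notation

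There are $n\ge2$ elements in an unknown order $\succ$, with best element $\star$. In a comparison, $x$ beats $y$ with probability $p(x,y)=1-p(y,x)$, independently of other comparisons. Write $\tilde p(x,y)=p(x,y)-\frac12$ and $\tilde p(x,x)=0$. We have $\tilde p(x,y)\ge0$ when $x\succ y$. The two assumptions of [1] concern triples $x\succ y\succ z$.

- *Strong stochastic transitivity* (SST): $\tilde p(x,z)\ge\max\{\tilde p(x,y),\tilde p(y,z)\}$.
- *Stochastic triangle inequality* (STI): $\tilde p(x,z)\le\tilde p(x,y)+\tilde p(y,z)$.

We assume only SST. It implies *monotonicity*: $\tilde p(x,y)$ does not decrease when $x$ is replaced by a better element or $y$ by a worse one.

An element $x$ is an *$\epsilon$-maximum* if $\tilde p(\star,x)\le\epsilon$. An algorithm is *$(\epsilon,\delta)$-PAC* if on every SST model it outputs an $\epsilon$-maximum with probability at least $1-\delta$. Throughout, $0<\epsilon\le\frac18$ and $0<\delta\le\frac14$.

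In a *round*, the algorithm chooses disjoint pairs and compares each pair once. The *load* of a run is the largest number of comparisons involving one element. The load is at most the number of rounds, and the number of comparisons is at most $n/2$ times the load.

The letters $c,C$ denote positive absolute constants, and $\log$ is base 2. Let
$$H=n\ln\Big(1+\frac1{n\delta}\Big).$$
Always $1<H\le1/\delta$. Moreover $H=\Theta(1/\delta)$ for $\delta\ge1/n$, and $H=\Theta(n\log\frac1\delta)$ for $\delta\le1/n^2$.

### 1.3 Paper outline

Section 2 reviews earlier work and Section 3 lists our results. Section 4 gives the lower bounds, Section 5 gives the matching algorithm, and Section 6 concludes. Proofs are in the appendices.

## 2 Related work

Under SST and STI, Yue and Joachims [13] used $O(\frac n{\epsilon^2}\log\frac n{\epsilon\delta})$ comparisons. The algorithm Knockout of [1] uses $O(\frac n{\epsilon^2}\log\frac1\delta)$. Its $i$th stage compares each pair $O(\epsilon_i^{-2}\log\frac1{\delta_i})$ times. With probability $1-\delta_i$, the best survivor then worsens by at most $\epsilon_i$, and STI adds up these losses. Retuning to $\epsilon_i=\epsilon/(2i^2)$ and $\delta_i=\delta/2^i$ keeps the comparison bound and takes $O(\epsilon^{-2}\log^5n\,\log\frac n\delta)$ rounds in our sense.

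Under SST alone, [2] gives an algorithm that, with probability at least $1-\delta$, stops after $O(\frac n{\epsilon^2}\log\frac1\delta)$ comparisons and outputs an $\epsilon$-maximum. Weaker forms of transitivity are treated in [3]. These results concern the total number of comparisons.

Feige, Raghavan, Peleg and Upfal [4] studied noisy tournaments in which every comparison has a fixed bias toward the better element. At constant bias and confidence, they find the maximum in $O(\log n)$ rounds. For noiseless comparisons, load is the *fragile complexity* of Afshani et al. [5]. When an element may be compared many times per round, the known tradeoffs between rounds and comparisons involve iterated logarithms [6, 7]. Acharya et al. [8] observed in simulations that knockouts accumulate error under adversarial comparisons. We know of no earlier bound separating SST from SST with STI for PAC maximum selection.

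Our algorithm borrows three ideas. Walks that undo their own mistakes come from [4] and are also used in [1]. Advancing the elements that win three quarters of their games appears in [9]. Keeping a random option until its record turns poor is standard for bandits with infinitely many arms [10].

## 3 New results

All of the following assume SST alone.

- Knockout can fail with probability $1-o(1)$, however long its matches are (Theorem 1).
- The optimal number of rounds and the optimal load are both $\Theta\big(\frac{\log n+H}{\epsilon^2}\big)$ for all $n,\epsilon,\delta$ (Theorems 3 and 11). At $\delta=1/n$ this is $\Theta(n/\epsilon^2)$, whereas $\mathrm{polylog}(n)/\epsilon^2$ rounds suffice with STI.
- For every round budget $R\ge C(\log n+H)/\epsilon^2$, the optimal number of comparisons is
$$\Theta\Big(\frac n{\epsilon^2}\Big(\log\frac1\delta+\frac1\delta\,e^{-\Theta(\epsilon^2R/n)}\Big)\Big)$$
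(Theorem 3 and Corollary 12). So while $R=O(n/\epsilon^2)$, the factor $\log\frac1\delta$ of [1] becomes $\frac1\delta$.
- For $\delta$ below an absolute constant, an algorithm with at most $n/(\epsilon^2\sqrt\delta)$ comparisons has load $\Omega(\frac n{\epsilon^2}\log\frac1\delta)$ (Theorem 3). A sample-optimal algorithm must therefore spend a constant fraction of its budget on one element.

The lower bounds hold for expected cost, and the upper bounds hold on every run.

## 4 Lower bounds

For an element $a$ and a set $B\not\ni a$, let $M(a,B)$ be the model with $\tilde p(a,z)=2\epsilon$ for $z\in B$ and with all other pairs tied. It satisfies SST when $a$ is ranked first and $B$ last. Its $\epsilon$-maxima are the elements outside $B$. Let $M_0$ be the model in which all pairs are tied.

### 4.1 Knockout tournaments

A *knockout algorithm* repeatedly pairs the survivors at random and advances one element from each pair. A match may use any number of comparisons between its two contestants and no other information. Tied contestants advance with probability $\frac12$ each. Knockout of [1], with each pair in random order, is an example.

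**Theorem 1.** *For $n$ a large power of 2, there is an SST model on which every knockout algorithm outputs an $\epsilon$-maximum with probability $O\big(\frac{\log\log n}{\log n}\big)$.*

### 4.2 General algorithms

Suppose that $B$ holds about $2\delta n$ elements. A random output is then not reliable enough, and an algorithm has two remedies. It can discover $a$, which takes about $1/(\epsilon^2\delta)$ comparisons per element. Or it can test its intended output against nearly everybody. The next lemma shows that it must pay for one of these.

**Lemma 2.** *Suppose that on $M_0$ an $(\epsilon,\delta)$-PAC algorithm makes at most $N$ comparisons in expectation and has expected load at most $R$. Then for every $\beta\in(0,1]$,*
$$\delta\ge\frac\beta2\exp\Big(-\frac{22\epsilon^2R+17\epsilon\sqrt N+44\beta\epsilon^2N}{n}\Big).$$

**Theorem 3.** *Suppose that on every SST model an $(\epsilon,\delta)$-PAC algorithm makes at most $N$ comparisons in expectation and has expected load at most $R$. Then*
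$$R\ge\frac c{\epsilon^2}(\log n+H)\qquad\text{and}\qquad N\ge\frac{cn}{\epsilon^2}\Big(\log\frac1\delta+\frac1\delta e^{-C\epsilon^2R/n}\Big).$$

For algorithms with a fixed comparison budget, exact ties are inessential. One can add $\xi$ to $\tilde p(x,y)$ for all $x\succ y$ and let $\xi\to0$.

## 5 Maximum selection

### 5.1 Algorithm outline

We cannot test one candidate against everybody, so we test a large set at once. There are three parts.

**Finding a pool.** Pools and Screen find a set $P$ with many near-best elements, and a set $Q\ni\star$ that is not much larger than $P$.

**Finding witnesses.** Thin and Challenge shrink $Q$ to a few witnesses. These beat nearly every member of $P$ that $\star$ beats by $\epsilon$.

**Choosing the output.** Select returns a random member of $P$ that no witness clearly beats.

Halving $Q$ repeatedly would multiply the terms $\log n$ and $H$. A ladder of promotions and relegations makes them add. We do not optimize constants, since the purpose of the algorithm is to show that Theorem 3 is tight.

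### 5.2 Algorithm

Until Section 5.2.8, assume $\delta\ge n^{-2}$.

**Parameters.** Put $u=\epsilon/1000$ and $\eta=10^{-6}$. Call the powers of $2^{12}$ *admissible*. Let $m$ be the least admissible number that is at least $C_0H$. Let $T$ be the least one that is at least $m+\log n$, and let $s=T^{12}$.

The large constant $C_0$ is fixed last, and the constants in Lemmas 4–10 do not depend on it. We may thus assume that $m$ exceeds any given absolute constant. "W.h.p." means with probability $1-O(m^{-2})$. To *give up* is to end the whole algorithm with an arbitrary output. Define
$$\psi(k,h)=\frac1k\sum_{j\ge1}e^{-jh/(2k)}=\frac1{k(e^{h/(2k)}-1)}\le\frac2h .$$
This function increases in $k$ and decreases in $h$.

**Matches.** An *$i$-fold match* compares $x$ and $y$ exactly $i\lceil u^{-2}\ln\frac2\eta\rceil$ times and returns the empirical estimate of $\tilde p(x,y)$. A *match* is a 1-fold match, and $x$ *wins* if its estimate is positive. A match is *accurate* if its error is below $u$. By Hoeffding's inequality, an $i$-fold match is inaccurate with probability at most $\eta^i$. A match of $x$ with itself returns 0.

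*Work* counts matches, with an $i$-fold match counting $i$ times. *Time* counts batches of disjoint matches. By greedy edge coloring, a collection of matches in which every element occurs at most $\Delta$ times takes time at most $2\Delta$. We aim for time $O(T)$ and work $O(nm)$.

**Dealing.** To *deal* lists of length $h$ from $P$, repeat one uniformly random permutation of $P$ periodically and cut it into consecutive lists. Among $b$ lists, each element occurs at most $\lceil bh/|P|\rceil$ times.

**Sets.** A nonempty set is *rich* if at least 1% of its members are $u$-maxima. It is *$\gamma$-good* if at least a $\gamma$ fraction are $3u$-maxima. For a fixed pool $P$, let
$$V_\theta(Q)=\{z\in P:\tilde p(y,z)\ge\theta\text{ for some }y\in Q\}.$$
The *loss at $\theta$* of replacing $Q$ by $W\subseteq Q$ is $|V_\theta(Q)\setminus V_{\theta-6u}(W)|/|P|$.

#### 5.2.1 Ladder

A *ladder* on a set $S$ has an *allowance* $h$, where $1\le h\le T$. Let $c_0$ be the least power of 2 that is at least $\max\{|S|,s\}$. The ladder has levels $0,\dots,K$ with capacities $c_k=c_02^{-k}$, where $c_K=s$. A level $k<K$ is *crowded* if it has more than $c_k/4$ members.

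Everyone starts on level 0. Season $t=1,2,\dots$ proceeds as follows.

1. On a crowded level $k$, a rule specified later promotes at most $c_k/4$ members to level $k+1$. On other levels below $K$, everyone is promoted. On level $K$, nobody is.
2. Everyone not promoted incurs a *miss* and moves down one level, or stays on level 0.
3. Everyone with more than $t/4+h$ misses leaves. The rule may also remove elements earlier.

The *finalists* are the elements that ever occupy level $K$.

**Lemma 4.** *Level $k$ never has more than $c_k$ members. Everyone leaves within $7T$ seasons, and there are at most $7Ts$ finalists. Summed over elements, at most $(4k+16h)c_k$ seasons are spent on levels $\ge k$.*

#### 5.2.2 Thin

Thin reduces $Q$ by a power of $h$ in time $O(h)$. It first sets aside the pool members that many elements of $Q$ beat. Only a few elements can beat any of the rest, and repeated testing isolates them.

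> **Thin$(Q,P,h,\theta)$**
>
> If $|Q|<\sqrt h$, return $Q$. Otherwise cover $Q$ by $\lceil|Q|/\sqrt h\rceil$ blocks of $\sqrt h$ elements, using each element at most twice. Deal each block a list of $h$ entries from $P$. Process the blocks in parallel.
>
> 1. Split the block at random into $h^{1/4}$ equal squads, and divide the entries equally among them. Each member plays a $(\log h)$-fold match against each entry of its squad. An entry is *claimed* if some estimate against it is at least $\theta-3u$. From each squad, select one member whose estimates against all the squad's claimed entries are at least $\theta-5u$, if there is one.
> 2. Join every member of the block to every unclaimed entry by an edge. For stages $i=1,\dots,\log h$:
>    - Play an $i$-fold match on each edge. Delete the edge if the member's estimate is below $\theta-u$.
>    - Abandon the block if some entry has more than $2^{-i}\sqrt h+2h^{1/3}$ edges left.
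>    - Select each member with more than $2^{-i}h+\sqrt h$ edges left, and delete its edges.
> 3. Select each member that still has an edge. Abandon the block if more than $2h^{1/3}$ members have been selected.
>
> Return the selected members of the blocks not abandoned.

**Lemma 5.** *Let $h\ge m$ be admissible and $\sqrt h\le|Q|\le256|P|$. Thin takes time $O(h)$ and work $O(h|Q|)$, and returns at most $|Q|h^{-1/8}$ elements. Its expected loss at $\theta$ is at most $\psi(|P|,h)+O(h^{-3})$.*

#### 5.2.3 Challenge

In Challenge, an element advances by finding a pool member that it beats more clearly than its peers do.

> **Challenge$(Q,P,h)$**
>
> Deal each member of $Q$ a list of $h$ entries from $P$. The first entry is its initial *target*. Run a ladder on $Q$ with allowance $h$ and these rules.
>
> 1. Split each crowded level at random into groups of four, one possibly smaller. Each member plays one match against every target in its group.
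> 2. A member *qualifies* if its estimate against its own target exceeds each group-mate's estimate against that target by at least $2u$. It is promoted if it is the only one in its group to qualify.
> 3. An element moves to its next target once it has missed in more than a quarter of the seasons spent with the current one. It leaves when its list is exhausted.
>
> Return the finalists, together with $T$ independent uniform samples from each crowded level in each season.

**Lemma 6.** *Let $m\le h\le T$ and $h|Q|\le|P|$. Challenge takes time $O(T)$ and work $O(h|Q|)$, and returns at most $T^{14}$ elements. Its expected loss at any $\theta$ is at most $\psi(|P|,h)+0.99^T$.*

#### 5.2.4 Select

> **Select$(Q,P,\gamma,h)$**
>
> Start with $W=Q$ and $\theta=\epsilon$. Each call below replaces $W$ by its output and then lowers $\theta$ by $6u$.
>
> 1. If $|Q|>T^{14}$, call Thin$(W,P,h,\theta)$ nine times and then Challenge$(W,P,h)$.
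> 2. Call Thin$(W,P,T,\theta)$ 112 times.
> 3. Draw $\ell=\lceil24\gamma^{-1}\ln T\rceil$ independent uniform samples from $P$. Each member of $W$ plays a $(\log T)$-fold match against each sample. Accept a sample if all estimates against it are below $4u$.
> 4. If at least $\gamma\ell/2$ samples are accepted, return a uniformly random one of them. Otherwise return nothing.

**Lemma 7.** *Let $h\in[m,T]$ be admissible, $|Q|\le256|P|$ and $T^{-1/4}\le\gamma\le1$. Select takes time $O(T)$ and work $O(h|Q|+nm)$.*

*(a) If $\star\in Q$, it returns an element that is not an $\epsilon$-maximum with probability $O\big((\psi(n,h)+h^{-3})/\gamma\big)$.*

*(b) If $P$ is $\gamma$-good, then w.h.p. it returns an element.*

#### 5.2.5 Small

Two operations help find a good pool.

The *trimming sequence* of $S$ starts with $S_1=S$. To obtain $S_{j+1}$, pair the members of $S_j$ at random $\ell_j=8(j+\log m)$ times, with one bye if $|S_j|$ is odd. Play one match per pair, and keep the members with at least $3\ell_j/4$ wins. Counting wins gives $|S_{j+1}|\le\frac23|S_j|$.

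In a *sweep* of $P$, an element $y$ plays 1000 matches against independent uniform members of $P$. The sweep succeeds if all its estimates are at least $2u$. Let $q(y,P)$ be the success probability. Any $O(|P|)$ elements can each attempt a sweep in time $O(1)$, by dealing lists of length one 1000 times independently.

> **Small$(S)$**
>
> 1. Compute the trimming sequence of $S$ until it is empty.
> 2. Each member of each $S_j$ attempts $40\log T$ sweeps of $S_j$. Let $P$ be the first nonempty $S_j$ in which nobody succeeds in more than half of its attempts.
> 3. Return Select$(P,P,\eta,T)$. Give up if $P$ does not exist or nothing is returned.

**Lemma 8.** *If $|S|\le T^{14}$, Small takes time $O(T)$ and work $O(nm)$. If also $\star\in S$, it returns an $\epsilon$-maximum with probability $1-O(\psi(n,m)+m^{-2})$.*

#### 5.2.6 Pools

For $n>T^{14}$, we first produce a list of possible pools.

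> **Pools**
>
> 1. Compute the trimming sequence of all $n$ elements up to its first set $S'$ of size at most $n/T$. Record the pair $(S_j,S_j)$ for each earlier set.
> 2. Run a ladder on $S'$ with allowance $m$. Split each crowded level at random into groups of four, one possibly smaller. Promote a member if it wins a match against each of its group-mates.
> 3. Let $U_k$ consist of the elements that spent at least $k/8+m/2$ seasons on levels $\ge k$. For $k=0,\dots,K-1$ in order, record $(L,U_k)$ for every set $L$ that occupied level $k$ in a season when it was crowded.
>
> Return the recorded pairs $(P_1,Q_1),\dots,(P_J,Q_J)$ and the set $F_1=U_K$.

**Lemma 9.** *Pools takes time $O(T)$ and work $O(nm)$. Always $J\le8T^2$, $Q_1\supseteq\dots\supseteq Q_J\supseteq F_1$, $|F_1|\le32s$, and*
$$|P_j|\ge s/4,\qquad|Q_j|\le128|P_j|,\qquad|Q_j|\le n\max\{(2/3)^{j-1},1/T\}.$$
*W.h.p., either $\star\in F_1$, or $\star\in Q_j$ for some $j$ with $P_j$ rich.*

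#### 5.2.7 Screen

Screen lets the elements climb a ladder by sweeping the current pool. If $\star$ fails to reach the top, many of the pools used must have been good.

> **Screen**
>
> Run a ladder on all $n$ elements with allowance $m$. Season $t$ uses these rules.
>
> 1. For each crowded level $L$ and each pool $P_j$ not yet discarded, draw $10^6\log T$ uniform members of $L$, each to attempt one sweep of $P_j$. All these draws, including the opponents, are independent. Give up if an element is drawn twice in this season. Otherwise play the sweeps, and discard $P_j$ if for some $L$ more than 0.5% succeed.
> 2. If every pool has been discarded, return only $F=F_1$. Otherwise let $j_t$ be the least index of a remaining pool.
> 3. On each crowded level $k$, the members lying in $Q_{j_t}$ attempt one sweep of $P_{j_t}$. Promote those that succeed, unless there are more than $c_k/4$ of them, in which case promote nobody.
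>
> After the last season, let $j^\circ$ be the last index used, and put
> $$w_j=\min\Big\{1,\sum_{t:j_t=j}\frac1{t+m}\Big\},\qquad A=\max\Big\{1,\sum_jw_j\Big\},\qquad\sigma=\min_{j\le j^\circ}|P_j|.$$
> Let $\mu$ be the mixture of the uniform distributions on the $P_j$, with weights proportional to $w_j$. Form $P$ by including each $z$ independently with probability $\sigma\mu(z)\le1$. Give up if $|P|<\sigma/2$. Return $P$, $A$, $Q=Q_{j^\circ}$, and the union $F$ of $F_1$ with the finalists.

**Lemma 10.** *Screen takes time $O(T)$ and work $O(nm)$. Its outputs satisfy*
$$|F|\le T^{14},\qquad|Q|\le256|P|,\qquad A\le\ln(1+7T/m),\qquad A|Q|=O(n).$$
*W.h.p. over Pools and Screen, it does not give up and the following hold.*

*(a) If only $F$ is returned, then $\star\in F$.*

*(b) Otherwise $\star\in Q$, and either $\star\in F$ or $P$ is $\frac\eta{32A}$-good.*

#### 5.2.8 Ladder-Max

> **Ladder-Max**
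>
> 1. If $\delta<n^{-2}$, play a $\lceil\log\frac1\delta\rceil$-fold match on every pair. Return the element whose smallest estimate is largest.
> 2. If $n\le T^{14}$, return the result of Small on all elements.
> 3. Run Pools and Screen. If Screen returns a pool, let $h$ be the largest admissible number at most $\min\{T,mA\}$. Run Select$(Q,P,\frac\eta{32A},h)$, and return its output if there is one.
> 4. Return Small$(F)$.

**Theorem 11.** *Ladder-Max is $(\epsilon,\delta)$-PAC. On every run it uses $O\big(\frac{\log n+H}{\epsilon^2}\big)$ rounds and $O\big(\frac{nH}{\epsilon^2}\big)$ comparisons.*

Spare rounds can be spent on checking the output, which gives the rest of the tradeoff.

**Corollary 12.** *For every $R\ge C(\log n+H)/\epsilon^2$, some $(\epsilon,\delta)$-PAC algorithm uses at most $R$ rounds and at most $\frac{Cn}{\epsilon^2}\big(\log\frac1\delta+\frac1\delta e^{-c\epsilon^2R/n}\big)$ comparisons.*

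## 6 Conclusion

The triangle inequality in [1] can be dropped if only the total number of comparisons matters. It cannot be dropped if the comparisons must also be spread among the elements. We determined the resulting tradeoff up to constant factors, one of which is in an exponent. Finding that constant, and attaining the bounds with a practical algorithm, remain open.

## A Tools for the proofs

**Lemma 13.** *Suppose that at each step, given the past, a mishap occurs with probability at most $\frac1{16}$. Let $Z_t$ count the mishaps in the first $t$ steps. Then $\Pr(\exists t:Z_t\ge t/8+x)\le4^{-x}$.*

*Proof.* Since $1+\frac3{16}\le4^{1/8}$, the process $4^{Z_t-t/8}$ is a nonnegative supermartingale starting at 1. Apply the maximal inequality. ∎

**Lemma 14.** *Let $Y$ count the entries of a dealt list of length $h$ that lie in a fixed $j$-element subset of $P$. Then $\mathbb E\,2^{-Y}\le e^{-jh/(2|P|)}$.*

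*Proof.* Write $h=a|P|+b$ with $0\le b<|P|$. The list consists of $a$ copies of $P$ and $b$ samples without replacement. Sampling with replacement can only increase the expectation of a convex function of the sample sum [12, Theorem 4]. Hence $\mathbb E\,2^{-Y}\le2^{-ja}(1-\frac j{2|P|})^b\le e^{-jh/(2|P|)}$. ∎

**Lemma 15.** *(a) W.h.p., a trimming sequence never drops $\star$ from a set that is not rich.*

*(b) If $P$ is rich, then $q(y,P)\le0.001$ for every $y$. If $P$ is not $\eta$-good, then $q(\star,P)\ge0.998$.*

*Proof.* (a) Suppose $S_j\ni\star$ is not rich. In each pairing, $\star$ gets a bye or meets a $u$-maximum with probability at most $0.01$. Otherwise it wins whenever its match is accurate. By Lemma 13, it is dropped with probability at most $4^{-\ell_j/8}=4^{-j}m^{-2}$. Sum over $j$.

(b) By monotonicity, an accurate estimate against a $u$-maximum is below $2u$. So a rich $P$ has $q(y,P)\le(1-0.0099)^{1000}<0.001$. A sweep by $\star$ fails only if some opponent is a $3u$-maximum or some match is inaccurate. If $P$ is not $\eta$-good, this has probability at most $2000\eta$. ∎

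We also use three elementary facts.

**(F1)** $T\min\{n,T^{14}\}=O(nm)$. Indeed, either $m\ge\log n$ and $T=O(m)$, or $T=O(\log n)$ and $T^{15}=O(n)$.

**(F2)** Split $L$ at random into groups of at most four, and let $y\in D\subseteq L$ with $|D|<|L|/100$. Then $y$ has a group-mate in $D$ with probability at most $3\frac{|D|-1}{|L|-1}\le0.03$.

**(F3)** Let $y^*$ be the best member of $Q$, and let $z_1\succ z_2\succ\cdots$ list $V_\theta(Q)$. By monotonicity, $\tilde p(y^*,z_i)\ge\theta$ for all $i$, and $V_{\theta-6u}(W)$ is closed downward in $P$. So if the loss is at least $j/|P|$, none of $z_1,\dots,z_j$ lies in $V_{\theta-6u}(W)$.

## B Proofs of Section 4

### Proof of Theorem 1

Let $n=2^k$. Take $M(a,B)$ such that the set $G$ of elements outside $B\cup\{a\}$ has size $g=\lceil2n\ln k/k\rceil$. A member of $G$ is tied with everybody, so it wins the tournament with probability $1/n$.

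Pairing at random in every stage has the same law as seeding a fixed bracket at random. Given the bracket, let $f_i$ be the fraction of $G$-members in the sub-bracket that supplies the $i$th opponent of $a$. The winner of that sub-bracket lies in $G$ with probability $f_i$, independently over $i$. Hence $a$ wins with probability at most $\prod_i(1-f_i/2)$.

This product equals $\mathbb E\,2^{-Y}$, where $Y$ counts the $G$-members among $k$ positions, one chosen uniformly from each sub-bracket. Over the random seeding, these positions hold a sample without replacement from the other $n-1$ elements. By Lemma 14, $a$ wins with probability at most $e^{-gk/(2n)}\le1/k$. The success probability is therefore at most $1/k+g/n$. ∎

### Proof of Lemma 2

Run the algorithm on $M_0$, and let $X$ be its output. Let $w_{xy}$ count the wins of $x$ over $y$. Let $N_x$ count the comparisons of $x$, and let $D_x$ be its wins minus its losses. The likelihood ratio of the run under $M(a,B)$ is $\exp(\sum_{z\in B}\ell_{az})$, where
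$$\ell_{az}=\tau(w_{az}-w_{za})-\alpha(w_{az}+w_{za}),$$
$$\tau=\tfrac12\ln\tfrac{1+4\epsilon}{1-4\epsilon}\le6\epsilon,\qquad\alpha=-\tfrac12\ln(1-16\epsilon^2)\le11\epsilon^2 .$$

Independently of the run, choose $a$ uniformly, and put each other element in $B$ independently with probability $\beta$. Given any run, $X\in B$ has probability $\beta\frac{n-1}n\ge\frac\beta2$. Averaging the PAC guarantee over $(a,B)$ and applying Jensen's inequality gives
$$\delta\ge\mathbb E\Big[\mathbf 1_{X\in B}\exp\sum_{z\in B}\ell_{az}\Big]\ge\frac\beta2\exp\Big(\mathbb E\Big[\sum_{z\in B}\ell_{az}\Bigm|X\in B\Big]\Big).$$

Conditioning on $X\in B$ does not change the law of the run. It makes $a$ uniform among the elements other than $X$, and each remaining element is still in $B$ with probability $\beta$. So the exponent equals
$$\frac1{n-1}\,\mathbb E\Big[\sum_{a\ne X}\ell_{aX}+\beta\sum_{\substack{a,z\ne X\\a\ne z}}\ell_{az}\Big].$$
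The first sum is $-\tau D_X-\alpha N_X$, and $\mathbb EN_X\le R$. In the second sum the $\tau$ terms cancel in pairs, so its expectation is at least $-2\alpha N$.

On $M_0$, each comparison increases $\sum_xD_x^2$ by 2 in conditional expectation. By Fatou's lemma, $\mathbb E\sum_xD_x^2\le2N$ at termination. Hence $\mathbb ED_X\le\sqrt{2N}$, however $X$ is chosen. The exponent is thus at least
$$-\tfrac2n\big(11\epsilon^2R+6\epsilon\sqrt{2N}+22\beta\epsilon^2N\big).\qquad∎$$

### Proof of Theorem 3

We may replace $N$ by $\min\{N,nR/2\}$. Put $\rho=\epsilon^2R/n$ and $\nu=\epsilon^2N/n$, so that $\nu\le n\rho/2$.

We begin with the two standard terms. Let $M_a$ be the model $M(a,B)$ in which $B$ contains all other elements. On $M_a$ the output is $a$ with probability at least $1-\delta$. By the chain rule, the laws of the run satisfy
$$\mathrm{KL}(M_0\|M_a)=\alpha\,\mathbb E_{M_0}N_a,\qquad\mathrm{KL}(M_a\|M_0)\le16\epsilon^2R.$$
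Write $\mathrm{kl}$ for binary relative entropy. On $M_0$, all but at most one $a$ are output with probability at most $\frac12$. For these, data processing gives $\alpha\,\mathbb E_{M_0}N_a\ge\mathrm{kl}(\frac12,1-\delta)=\Omega(\log\frac1\delta)$. Summing gives $\nu=\Omega(\log\frac1\delta)$. Also, some $a$ is output on $M_0$ with probability at most $\frac1n$. Therefore $16\epsilon^2R\ge\mathrm{kl}(\frac34,\frac1n)=\Omega(\log n)$.

Next apply Lemma 2 with $\beta=1/(1+\nu)$. Since $\epsilon\sqrt N/n\le\sqrt\rho\le1+\rho$, we get $\delta\ge ce^{-39\rho}/(1+\nu)$. Since $\nu=\Omega(1)$, it follows that $\nu=\Omega(e^{-39\rho}/\delta)$. This completes the bound on $N$.

Finally, $\nu\le n\rho/2$ now gives $\frac1{n\delta}\le C\rho e^{39\rho}$. Hence $1+\frac1{n\delta}\le e^{(C+39)\rho}$, which says that $\epsilon^2R=\Omega(H)$. ∎

## C Proofs of Section 5

### Proof of Lemma 4

Level 0 has at most $|S|\le c_0$ members. By induction, level $k\ge1$ receives at most $c_{k-1}/4+c_k/2=c_k$ members in a season.

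An element present in season $t$ has at most $(t-1)/4+h$ earlier misses. Its level $k$ is therefore at least $(t-1)/2-2h$. Since $K\le T$, this gives $t\le2k+4h+1\le7T$, and the bound on finalists follows. The seasons spent on levels $\ge k$ total at most
$$\sum_{j\ge k}(2j+4h+1)c_02^{-j}=(4k+8h+6)c_k\le(4k+16h)c_k.\qquad∎$$

In particular, a rule that plays $O(1)$ matches per member of a crowded level has total work $O(h|S|)$. Indeed, either $c_0\le2|S|$, or $K=0$ and no level is crowded.

### Proof of Lemma 5

There are at most $2|Q|/\sqrt h$ blocks. So the output $W$ has at most $4|Q|h^{-1/6}\le|Q|h^{-1/8}$ elements, and each member of $P$ occurs as an entry at most $512\sqrt h$ times. Step 1 takes time $O(h^{3/4}\log h)$. By the limits on the numbers of edges, stage $i$ takes time $O(i(2^{-i}h+h^{5/6}))$. The total time is $O(h)$. Every match involves a member of $Q$, so the work is $O(h|Q|)$.

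Use the notation of (F3), and fix a block containing $y^*$. Call its $h^{1/3}$ best members *elite*. Given its list, sample in advance the stage-$i$ match for every member, entry and $i$. Let $E$ be the event that:

1. all matches in Step 1 and all last-stage matches are accurate;
2. every squad contains an elite member;
3. in every stage $i$, each member has at most $2^{-i}h+\sqrt h$ inaccurate matches, and each entry has at most $2^{-i}\sqrt h+h^{1/3}$.

A match in item 1 is inaccurate with probability at most $h^{-19}$. A squad has no elite member with probability at most $\exp(-h^{1/12})$. For item 3, a sum of independent indicators with mean at most $\lambda$ exceeds $2\lambda+x$ with probability at most $e^{-x}$. A union bound gives $\Pr(E^c)=O(h^{-3})$.

Assume $E$. By monotonicity, the best member of a squad has $\tilde p>\theta-4u$ against all the squad's claimed entries. So Step 1 selects a member of the squad, and that member has $\tilde p>\theta-6u$ against them.

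Against an unclaimed entry, the best member of its squad has $\tilde p<\theta-2u$. That member is elite, so the same bound holds for every non-elite member of the block. An edge of a non-elite member therefore survives a stage only if its match is inaccurate. By items 1 and 3, Steps 2 and 3 select only elite members, and the block is not abandoned.

Suppose also that the loss is at least $j/|P|$. Let $Y$ count the block's entries that lie in $\{z_1,\dots,z_j\}$. By (F3), these entries are unclaimed and $y^*\notin W$. So each of the $Y$ edges joining them to $y^*$ has an inaccurate match in some stage. Given the list, these events are independent, each with probability at most $\sum_i\eta^i\le\frac12$. By Lemma 14,
$$\Pr(E\text{ and loss}\ge j/|P|)\le\mathbb E\,2^{-Y}\le e^{-jh/(2|P|)}.$$
Sum over $j$, divide by $|P|$, and add $\Pr(E^c)$. ∎

### Proof of Lemma 6

The lists are disjoint, so each element is in at most eight matches per season. A crowded level $k$ has at most $c_k/4$ groups, and each promotes at most one member. Lemma 4 gives the time and work bounds. The output $W$ has at most $7Ts+7T^3\le T^{14}$ elements.

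Call the seasons spent with one target a *stint*. A stint of length $t$ has at most $t/4$ misses while unfinished, and at most $t/4+1$ when finished. So nobody exceeds the allowance. Since everyone leaves, everyone finishes all $h$ stints.

Use the notation of (F3), fix $j$, and let
$$D=\{y\in Q:\tilde p(y,z_j)\ge\theta-6u\}.$$
This set contains $y^*$. A loss of at least $j/|P|$ implies $W\cap D=\emptyset$.

Call a season *exposed* if $y^*$ is on a crowded level of which at least 1% lies in $D$. In the first exposed season, the samples from that level avoid $D$ with probability at most $0.99^T$.

Call a miss of $y^*$ a *mishap* if it occurs below level $K$, in a season that is not exposed, and with a target in $\{z_1,\dots,z_j\}$. In such a season, suppose that the group of $y^*$ has only accurate matches and no other member of $D$. Its group-mates have $\tilde p<\theta-6u$ against its target, so $y^*$ qualifies. By monotonicity, no group-mate's estimate against any target exceeds that of $y^*$ by $2u$ or more. So $y^*$ is promoted. By (F2), a mishap has conditional probability at most $0.03+16\eta\le\frac1{16}$.

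Suppose that no season is exposed and $W\cap D=\emptyset$. Then $y^*$ is not a finalist. Each of its stints with a target in $\{z_1,\dots,z_j\}$ therefore ends, after some number $t$ of seasons, with $Z>t/4$ mishaps. Since $Z\ge1$, we have $Z\ge t/8+\frac12$. By Lemma 13, given the lists and everything before the stint, this has probability at most $\frac12$.

If the list of $y^*$ has $Y$ such targets, successive conditioning bounds the probability for all of them by $2^{-Y}$. With Lemma 14,
$$\Pr(\text{loss}\ge j/|P|)\le0.99^T+e^{-jh/(2|P|)}.$$
Sum over $j\le|P|$ and divide by $|P|$. ∎

### Proof of Lemma 7

If Step 1 is run, then $|P|\ge T^{14}/256$. After the nine calls to Thin,
$$h|W|\le\max\{h^{3/2},\,256|P|h^{-1/8}\}\le|P|,$$
so Lemma 6 applies. Step 2 thus always starts with $|W|\le T^{14}$ and ends with $|W|<\sqrt T$. Step 3 has work $O(T^{3/4}\log^2T)$. Lemmas 5 and 6 and (F1) give the cost bounds. All matches in Step 3 are accurate with probability $1-O(T^{-3})$.

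(a) There are at most 122 calls, so the final $\theta$ is at least $268u$. Losses add, and hence
$$\lambda:=\mathbb E\,|V_\epsilon(Q)\setminus V_{5u}(W)|/|P|=O(\psi(n,h)+h^{-3}).$$
Since $\star\in Q$, every member of $P$ that is not an $\epsilon$-maximum lies in $V_\epsilon(Q)$. With accurate matches, no member of $V_{5u}(W)$ is accepted. The expected number of samples in $V_\epsilon(Q)\setminus V_{5u}(W)$ is $\lambda\ell$. Given all other randomness, each sample is returned with probability at most $2/(\gamma\ell)$. The error probability is therefore at most $2\lambda/\gamma+O(T^{-3})$.

(b) By the Chernoff bound, at least $\gamma\ell/2$ samples are $3u$-maxima, except with probability $e^{-\gamma\ell/8}\le T^{-3}$. With accurate matches, all of these are accepted. ∎

### Proof of Lemma 8

The trimming sequence has $O(\log T)$ terms, so Steps 1 and 2 take time $O(\log^2T)$. The total time is $O(T)$, and (F1) bounds the work.

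Let $\star\in S$. By Lemma 15(a), w.h.p. the last $S_j$ containing $\star$ is rich. By Lemma 15(b), Hoeffding's inequality and a union bound, w.h.p. every rich set passes the test in Step 2, and every set that contains $\star$ and passes is $\eta$-good. The sets are nested, so $P$ then exists, contains $\star$ and is $\eta$-good. Apply Lemma 7. ∎

### Proof of Lemma 9

Step 1 has $O(\log T)$ terms and takes time $O(\log^2T)$. Its work is $O\big(\sum_j(2/3)^jn(j+\log m)\big)=O(nm)$. Lemma 4 bounds the cost of Step 2 and shows that Step 3 records at most $7T^2$ pairs. It also gives
$$|U_k|\le\frac{(4k+16m)c_k}{k/8+m/2}=32c_k.$$
The sets $U_k$ decrease with $k$. A crowded level $k$ has more than $c_k/4$ members, and the sets recorded in Step 1 have more than $n/T>s$. These facts give all the deterministic claims.

If $\star\notin S'$, the last claim follows from Lemma 15(a). Otherwise call a miss of $\star$ a *mishap* if it occurs on a crowded level whose set of members is not rich. By (F2), a mishap has conditional probability at most $0.03+3\eta$.

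The element $\star$ leaves after some season $t$ with more than $t/4+m$ misses. By Lemma 13, with probability at least $1-2^{-m}$, fewer than $t/8+m/2$ of them are mishaps. It has then spent more than $t/8+m/2$ seasons on rich crowded levels or on level $K$. Let $k\le t$ be its lowest level in these seasons. Then $\star\in U_k$, and either $k=K$ or $U_k$ is recorded with a rich pool. ∎

### Proof of Lemma 10

Step 1 makes at most $T^4$ independent draws per season, each uniform on a set of size at least $s/4$. A repeated draw occurs in some season with probability $O(T^9/s)=O(T^{-3})$. Without repeats, Step 1 takes time $O(1)$ per season and total work $O(T^5)=O(n)$. Step 3 takes time $O(1)$ because $|Q_j|\le128|P_j|$. Lemma 4 now gives the cost bounds.

We have $|F|\le32s+7Ts\le T^{14}$. The $Q_j$ are nested, so $|Q|\le128\sigma\le256|P|$. The definition of the weights gives $A\le\min\{j^\circ,\ln(1+7T/m)\}$. With the bound on $|Q_{j^\circ}|$ in Lemma 9, this gives $A|Q|=O(n)$.

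By Hoeffding's inequality, w.h.p. every success rate in Step 1 is within $0.004$ of its mean. Assume this and the last claim of Lemma 9. By Lemma 15(b), no rich pool is discarded. This proves (a). It also shows that $\star\in Q_{j_t}$ in every season, so $\star\in Q$.

Call a miss of $\star$ below level $K$ a *mishap* if that season's rates are within $0.004$ of their means, $\star\in Q_{j_t}$, and $P_{j_t}$ is not $\eta$-good. These conditions are determined before Step 3. Under them, the sweep of $\star$ fails with probability at most $0.002$. Since $P_{j_t}$ was not discarded, the expected number of successes on a crowded level $k$ is at most $0.009c_k$. By Markov's inequality, there are more than $c_k/4$ with probability at most $0.036$. So a mishap has conditional probability below $\frac1{16}$.

Suppose that $\star$ is not a finalist and leaves after season $t$. By Lemma 13, outside an event of probability $2^{-m}$, more than $t/8+m/2$ of the first $t$ seasons used an $\eta$-good pool. The total weight of these pools is at least
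$$\min\Big\{1,\frac{t/8+m/2}{t+m}\Big\}\ge\frac18 .$$
So $\mu$ gives the $3u$-maxima mass at least $\eta/(8A)$.

Since $\sigma\ge s/4$, the Chernoff bound shows that w.h.p. $\sigma/2\le|P|\le2\sigma$. In the case just considered, w.h.p. $P$ also contains at least $\sigma\eta/(16A)$ elements that are $3u$-maxima. This proves (b). ∎

### Proof of Theorem 11

If $\delta<n^{-2}$, then $H\ge\frac n2\ln\frac1\delta$, so Step 1 takes time $O(H)$ and work $O(nH)$. With probability at least $1-\delta$, all its matches are accurate. Every estimate of $\star$ then exceeds $-u$, so the output is a $2u$-maximum.

Let $\delta\ge n^{-2}$. We claim time $O(T)$, work $O(nm)$ and error probability $O(\psi(n,m)+m^{-2})$. For $n\le T^{14}$ this is Lemma 8.

For $n>T^{14}$, Lemma 10 gives $m\le mA\le7T$. Hence $h=\Theta(mA)$ and $h|Q|=O(nm)$. It also gives $\frac\eta{32A}\ge T^{-1/4}$. The cost bounds follow from Lemmas 7–10.

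When $\star\in Q$, Step 3 returns a wrong element with probability $O(A/h)=O(1/m)$ by Lemma 7(a). This is $O(\psi(n,m))$ because $m\le n$. By Lemmas 7(b) and 10, Step 4 is reached with $\star\notin F$ with probability $O(m^{-2})$. Lemma 8 completes the claim.

It remains to fix $C_0$. By Bernoulli's inequality,
$$\psi(n,m)\le\frac1{n\big((1+\frac1{n\delta})^{C_0/2}-1\big)}\le\frac{2\delta}{C_0}.$$
Also $H\ge\min\{n,\frac1\delta\}\ln2\ge\delta^{-1/2}\ln2$, so $m^{-2}=O(\delta/C_0^2)$. A large enough $C_0$ makes the error probability at most $\delta$. Finally, $m=O(H)$, $T=O(\log n+H)$, and a match has $O(\epsilon^{-2})$ comparisons. ∎

### Proof of Corollary 12

Let $C_1\frac n{\epsilon^2}\ln\frac1\delta$ be the comparison bound of the algorithm of [2] stated in Section 2. If $R$ is at least this bound, run that algorithm with one comparison per round, and stop it at the bound.

Otherwise put $r=c\epsilon^2R/n$ with $c\le1/(2C_1)$, so that $e^r\le\delta^{-1/2}$. If $r<1$, Theorem 11 suffices because $H\le1/\delta$.

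If $r\ge1$, let $\delta'=\delta e^r/3$. Run Ladder-Max twice independently with parameters $(\epsilon/4,\delta')$, obtaining $x_1$ and $x_2$. Since $\delta'\ge\delta/3$, this takes $O((\log n+H)/\epsilon^2)$ rounds, which is at most $R/2$ for large $C$. It uses $O(ne^{-r}/(\epsilon^2\delta))$ comparisons.

Given $n$ coins, median elimination [11] uses $O(n\epsilon_0^{-2}\log\frac1{\delta_0})$ tosses. With probability $1-\delta_0$, it returns a coin whose mean is within $\epsilon_0$ of the largest. Apply it to the coins with means $p(y,x_1)$, with $\epsilon_0=\epsilon/4$ and $\delta_0=e^{-r}/2$. For the returned $y$, estimate $\tilde p(y,x_1)$ within $\epsilon/4$ at the same confidence. Output $x_1$ if the estimate is at most $\epsilon/2$, and $x_2$ otherwise.

This check uses $O(nr/\epsilon^2)=O(\frac n{\epsilon^2}\log\frac1\delta)$ comparisons, which fit in $R/2$ rounds for small $c$. Except with probability $e^{-r}$, it accepts $x_1$ if $x_1$ is an $\epsilon/4$-maximum, and rejects $x_1$ if $x_1$ is not an $\epsilon$-maximum. The error probability is therefore at most
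$$\delta'e^{-r}+(\delta'+e^{-r})\delta'\le\tfrac\delta3+\tfrac\delta9+\tfrac\delta3<\delta.\qquad∎$$
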